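\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Off-Policy Margin of Differential Temporal Difference Learning without Local Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a global clock, differential temporal difference (TD) learning converges on-policy for every value of its hyperparameter $\eta$, but it can be unstable off-policy.
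This work determines how far off-policy it can safely go.
On $n$ states, it converges for every $\eta$ if the ratio of the behavior and target stationary distributions varies over the states by a factor of at most $1+\pi^2/(n+20)$.
It can diverge when this factor is $1+\pi^2/n+\fO(n^{-2})$.
For reversible target chains the margin is far larger, and the critical factor is $1+\pi\sqrt{2/\ln n}+\fO(1/\ln n)$.
We also give a condition that can be checked without a model: it suffices that all importance sampling ratios are within $1/(2n)$ of one, and this order is optimal.
In particular, for every fixed $\eta>0$, differential TD can diverge under a behavior policy that is arbitrarily close to the target policy.
\end{abstract}

\section{Introduction}

Much of the data used in reinforcement learning (RL) is only slightly off-policy.
It may come from an earlier copy of the target policy, for instance, or from the same policy at a slightly different temperature.
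One then relies on the on-policy theory and expects a small mismatch to do no harm.
This work examines that expectation for differential TD \citep{wan2021learning}, a basic tabular algorithm for average-reward policy evaluation.
We consider the version with a global clock, whose learning rate depends only on the time step.

Two extremes are understood.
\citet{blaser2026almost} prove that on-policy differential TD converges for every $\eta>0$, where $\eta$ is the ratio of its two learning rates.
\citet{antrobius2026divergence} construct off-policy problems in which the associated ODE is unstable for a bounded interval of $\eta$.
Those problems are very far from on-policy.
Let $d_\mu$ and $d_\pi$ be the stationary distributions of the behavior policy $\mu$ and the target policy $\pi$, and define
\begin{equation}\label{eq:mismatch}
  \chi\doteq\frac{\max_s d_\mu(s)/d_\pi(s)}{\min_s d_\mu(s)/d_\pi(s)},
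  \qquad
  \Delta\doteq\max_{s,a:\,\mu(a|s)>0}\left|\frac{\pi(a|s)}{\mu(a|s)}-1\right|.
\end{equation}
On-policy, $\chi=1$ and $\Delta=0$.
The smallest problem of \citet{antrobius2026divergence} has $\chi=23$ and $\Delta\geq549$.
What is the least mismatch that can make differential TD diverge?

The key contribution of this work is a sharp answer in terms of the number of states $n$.
The least value of $\chi$ at which stability can fail is\footnote{In the thresholds and in angles, $\pi$ is the number $3.14\ldots$; in subscripts and in $\pi(a|s)$, it is the target policy.}
\[
  1+\frac{\pi^2}{n}+\fO\Big(\frac1{n^2}\Big)\ \text{ in general},
  \qquad
  1+\pi\sqrt{\frac{2}{\ln n}}+\fO\Big(\frac1{\ln n}\Big)\ \text{ for reversible target chains}.
\]
The least value of $\Delta$ lies between $1/(2n)$ and $\pi^2/(2n)+\fO(n^{-2})$.
So the on-policy guarantee does extend to an explicit set of off-policy problems, with no restriction on $\eta$ or on the mixing time.
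However, no tolerance that is independent of $n$ is safe.
Our counterexamples are unstable for all sufficiently large $\eta$, and fixing a small $\eta$ in advance changes none of the three estimates.

The stability results rest on three inequalities for the resolvent of a Markov generator on the imaginary axis.
None of them depends on the transition rates, and they may be of use outside RL.

\section{Background}

An \emph{instance} is a finite Markov Decision Process (MDP) with states $1,\dots,n$, together with a target policy $\pi$ and a behavior policy $\mu$.
We always assume that the induced transition matrices $P_\pi$ and $P_\mu$ are irreducible and aperiodic, and that $\mu(a|s)>0$ whenever $\pi(a|s)>0$.
Write $D_\mu\doteq\diag(d_\mu)$ and $D_\pi\doteq\diag(d_\pi)$.
The instance is \emph{reversible} if $D_\pi P_\pi$ is symmetric.
This places no condition on $P_\mu$.

Given a trajectory $S_0,A_0,R_1,S_1,\dots$ generated by $\mu$, differential TD with a global clock performs the updates
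\begin{equation}\label{eq:td}
\begin{aligned}
  \delta_t&=R_{t+1}-\hat J_t+v_t(S_{t+1})-v_t(S_t),\\
  v_{t+1}&=v_t+\alpha_t\rho_t\delta_t\,e_{S_t},\qquad
  \hat J_{t+1}=\hat J_t+\eta\alpha_t\rho_t\delta_t.
\end{aligned}
\end{equation}
Here $\rho_t\doteq\pi(A_t|S_t)/\mu(A_t|S_t)$ and $e_s$ is the $s$-th standard basis vector.
With $e$ the all-one vector, the linear part of the associated ODE is $\dot v=-A_\eta v$ \citep{blaser2026almost}, where
\[
  A_\eta\doteq L+\eta\,d_\mu e^\top,\qquad L\doteq D_\mu(I-P_\pi).
\]

\begin{definition}
A matrix is \emph{positive stable} if its spectrum lies in the open right half plane, and \emph{strictly unstable} if it has an eigenvalue in the open left half plane.
An instance is \emph{safe} if $A_\eta$ is positive stable for every $\eta>0$.
\end{definition}

For standard learning rates, \eqref{eq:td} converges almost surely when $A_\eta$ is positive stable.
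When $A_\eta$ is strictly unstable, there are initializations from which the iterates are almost surely unbounded, even with zero rewards.
Appendix~\ref{app:iterates} gives the precise statements, so the main text deals only with $A_\eta$.

\begin{definition}
A real square matrix $G$ is a \emph{Laplacian} if $Ge=0$ and its off-diagonal entries are nonpositive.
Whenever $zI+G$ is invertible, we set $R_G(z)\doteq z(zI+G)^{-1}$.
\end{definition}

By strict diagonal dominance, $R_G(z)$ is defined for all $z\neq0$ with $\re z\geq0$.
It satisfies $R_G(z)e=e$.
Real parts of matrices are taken entrywise, and $\|M\|_\infty$ is the largest absolute row sum of $M$.
For $a,b\in\C$, we write $\ip ab\doteq\re(\bar ab)$ for the Euclidean inner product of the plane.

\section{Where Does the Mismatch Enter?}

As in \citet{antrobius2026divergence}, the rank-one structure of $A_\eta$ reduces its stability to a scalar function.
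We use the normalization
\[
  X(z)\doteq e^\top R_L(z)\,d_\mu .
\]
The next lemma collects known facts in this notation.
Part~(iii) is an instance of the large-$\eta$ analysis in \citet{anehila2022note}.

\begin{lemma}\label{lem:scalar}
(i) If $zI+L$ is invertible, then $-z$ is an eigenvalue of $A_\eta$ if and only if $z/\eta+X(z)=0$.

(ii) If $\re X(i\omega)>0$ for all $\omega>0$, then the instance is safe.

(iii) If $X(z_0)=0$ for some $z_0$ with $\re z_0>0$, then $A_\eta$ is strictly unstable for all sufficiently large $\eta$.
\end{lemma}
\begin{proof}
The matrix determinant lemma gives $\det(zI+A_\eta)=\det(zI+L)\,(1+\eta X(z)/z)$, which is (i).

Theorem~4.3 of \citet{antrobius2026divergence} shows that $A_\eta$ is positive stable for all $\eta\in(0,\eta_*)$, where $\eta_*$ is the infimum of those $\eta>0$ for which $A_\eta$ has eigenvalues $\pm i\omega$ with $\omega>0$.
By (i), such eigenvalues force $\re X(i\omega)=0$.
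Under the hypothesis of (ii) we therefore have $\eta_*=\infty$.

Finally, $X$ is rational and tends to $1$ at infinity, so its zeros are isolated.
By Rouch\'e's theorem, $z/\eta+X(z)$ has a zero in any given small disk around $z_0$ once $\eta$ is large.
Together with (i), this proves (iii).
\end{proof}

To bring out the mismatch, we reverse time.
Let $y(s)\doteq d_\mu(s)/d_\pi(s)$, $Y\doteq\diag(y)$, and $\hat L\doteq YL^\top Y^{-1}$.
Since $e^\top Y^{-1}L=d_\pi^\top(I-P_\pi)=0$, the matrix $\hat L$ is a Laplacian.
In a reversible instance $Y^{-1}L$ is symmetric, so $\hat L=L$.
Transposing the definition of $X$ yields
\begin{equation}\label{eq:reversal}
  X(z)=d_\pi^\top R_{\hat L}(z)\,y .
\end{equation}
On-policy, $y=e$ and $X$ is identically $1$.
Off-policy, the question is how much the resolvent can amplify the variation of $y$.

\begin{lemma}\label{lem:gain}
If $\frac{\chi-1}{\chi+1}\,\|\re R_{\hat L}(i\omega)\|_\infty<1$ for all $\omega>0$, then the instance is safe.
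\end{lemma}
\begin{proof}
Write $y=c(e+\varepsilon u)$ with $c>0$, $\varepsilon=\frac{\chi-1}{\chi+1}$, and $u\in[-1,1]^n$.
By~\eqref{eq:reversal},
$\re X(i\omega)\geq c\,(1-\varepsilon\|\re R_{\hat L}(i\omega)\|_\infty)>0$, so Lemma~\ref{lem:scalar}(ii) applies.
\end{proof}

\section{Stability Margins}\label{sec:margins}

This section gives three sufficient conditions for safety.
For the first, we view the entries of a complex vector as points in the plane and study their convex hull.
\citet{dmitriev1946characteristic} used this device for eigenvectors of stochastic matrices.
We apply it to an equation with a forcing term.

\begin{lemma}\label{lem:polygon}
Let $G$ be an $n\times n$ Laplacian, $\omega>0$, $u\in[-1,1]^n$, and $x\doteq R_G(i\omega)u$.
Let $h(\theta)\doteq\max_j\re(\exp(-i\theta)x_j)$ be the support function of the convex hull of $x_1,\dots,x_n$.
Then
\[
  \max h-\min h\leq4
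  \qquad\text{and}\qquad
  \min h\leq\frac{2n}{\pi^2}+1 .
\]
Consequently, $\|\re R_G(i\omega)\|_\infty\leq 2n/\pi^2+5$.
\end{lemma}
\begin{proof}
Set $\phi_j(\theta)\doteq\re(\exp(-i\theta)x_j)$, so that $\phi_j''=-\phi_j$.
Multiplying $Gx=i\omega(u-x)$ by $\exp(-i\theta)$ and taking real parts gives
\[
  (G\phi(\theta))_j=\omega\,p_j(\theta),\qquad p_j(\theta)\doteq\phi_j'(\theta)+u_j\sin\theta .
\]
If $\phi_j(\theta)$ is the largest entry of $\phi(\theta)$, then $(G\phi(\theta))_j\geq0$ because $G$ is a Laplacian.
Hence $p_j(\theta)\geq0$ whenever $h(\theta)=\phi_j(\theta)$.

The circle of directions splits into at most $n$ arcs, one for each vertex of the convex hull, on each of which $h$ equals a single $\phi_j$.
Inside such an arc,
\begin{equation}\label{eq:slope}
  h'(\theta)+|\sin\theta|\geq p_j(\theta)\geq0 .
\end{equation}
Since $h$ is continuous and $2\pi$-periodic and $\int_0^{2\pi}|\sin\theta|\,d\theta=4$, the first claim follows.

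For the second claim, let $H\doteq\min h-1$.
We may assume $H>0$.
On an arc $[a,b]$ where $h=\phi_j$, we have $p_j'=-h+u_j\cos\theta\leq-H$ and $p_j(b)\geq0$.
Thus $p_j(\theta)\geq H(b-\theta)$ on this arc.
Integrating~\eqref{eq:slope} over the circle and applying the Cauchy--Schwarz inequality, we get
\[
  4=\int_0^{2\pi}\big(h'(\theta)+|\sin\theta|\big)\,d\theta
  \geq\frac H2\sum_{\text{arcs}}(b-a)^2
  \geq\frac{2\pi^2H}{n},
\]
which is the second claim.
The two claims give $\max_j\re x_j=h(0)\leq2n/\pi^2+5$.
Maximizing over $u$ gives the norm bound.
\end{proof}

\begin{theorem}[General Margin]\label{thm:general}
Every instance with $n$ states and $\chi\leq1+\dfrac{\pi^2}{n+20}$ is safe.
\end{theorem}
\begin{proof}
Since $40>4\pi^2$, we have
$\frac{\chi-1}{\chi+1}\leq\frac{\pi^2}{2n+40+\pi^2}<(2n/\pi^2+5)^{-1}$.
Now combine Lemmas~\ref{lem:gain} and~\ref{lem:polygon}.
\end{proof}

Reversible chains amplify much less.
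We show this by testing the resolvent equation against a suitable monotone map of the plane.

\begin{lemma}\label{lem:reversible}
Let $G$ be a Laplacian and let $\ell$ be a positive probability vector such that $\diag(\ell)G$ is symmetric.
Then for every $\omega>0$ and every $k$,
\[
  \sum_j|R_G(i\omega)_{kj}|\leq\frac14+\sqrt{1+\frac12\ln\frac1{\ell_k}} .
\]
\end{lemma}
\begin{proof}
Let $\psi(r)\doteq\sqrt{\tfrac12\ln r}$ for $r\geq1$, and define the continuous map $\Phi:\C\to\C$ by
\[
  \Phi(z)\doteq
  \begin{cases}
    iz,&|z|\leq1,\\
    (\psi(|z|)+i)\,z/|z|,&|z|\geq1.
  \end{cases}
\]
We claim that $\ip{\Phi(z)-\Phi(z')}{z-z'}\geq0$ for all $z,z'\in\C$.
Inside the unit disk, the derivative in any direction $\xi$ satisfies $\ip{\partial_\xi\Phi}{\xi}=0$.
At a point $z$ with $r=|z|>1$, write $\xi=(a+ib)z/r$ with $a,b\in\R$.
Then $\partial_\xi\Phi=(\psi'a-b/r+i\psi b/r)\,z/r$.
As $\psi'=1/(4r\psi)$,
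\[
  \ip{\partial_\xi\Phi}{\xi}=\psi'a^2-\frac{ab}{r}+\frac{\psi b^2}{r}=\frac{(a-2\psi b)^2}{4r\psi}\geq0 .
\]
The segment from $z'$ to $z$ meets the unit circle at most twice.
So the continuous function $t\mapsto\ip{\Phi(z'+t(z-z'))}{z-z'}$ is nondecreasing, which proves the claim.

Let $D\doteq\diag(\ell)$, $S\doteq DG$, and $g\doteq i\omega(i\omega D+S)^{-1}e_k$.
Since $S$ is symmetric, $R_G(i\omega)_{kj}=\ell_jg_j$, and the claim gives
\[
  \sum_j\ip{\Phi(g_j)}{(Sg)_j}=\sum_{j<l}|S_{jl}|\,\ip{\Phi(g_j)-\Phi(g_l)}{g_j-g_l}\geq0 .
\]
Substitute $Sg=i\omega(e_k-Dg)$ and use $\ip{\Phi(z)}{iz}=\min(|z|^2,|z|)\geq|z|-\frac14$ to obtain
\[
  \sum_j\ell_j|g_j|-\frac14\leq\sum_j\ell_j\ip{\Phi(g_j)}{ig_j}\leq\ip{\Phi(g_k)}{i}\leq|\Phi(g_k)| .
\]
The matrix $D^{1/2}R_G(i\omega)D^{-1/2}=i\omega(i\omega I+D^{-1/2}SD^{-1/2})^{-1}$ has spectral norm at most $1$, because $D^{-1/2}SD^{-1/2}$ is real and symmetric.
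Its $k$-th diagonal entry is $\ell_kg_k$.
Hence $|g_k|\leq1/\ell_k$, and so $|\Phi(g_k)|^2\leq1+\frac12\ln(1/\ell_k)$.
\end{proof}

Lemma~\ref{lem:gain} involves only the real part of the resolvent.
Passing to the real part saves a factor $2/\pi$, as we now show with a discrete form of the inequality of \citet{kato1972schrodinger}.

\begin{lemma}\label{lem:phase}
Let $G$ be a Laplacian, $\omega>0$, and let $r^\top$ be a row of $R_G(i\omega)$.
Then $\big|\,\|\re r\|_1-\frac2\pi\|r\|_1\big|\leq2$.
\end{lemma}
\begin{proof}
Let $k$ be the index of the row, $\phi(\theta)\doteq\re(\exp(-i\theta)r)$, and $N(\theta)\doteq\|\phi(\theta)\|_1$.
From $G^\top r=i\omega(e_k-r)$ we get $G^\top\phi=\omega(\phi'+e_k\sin\theta)$.
With $\sigma_j\doteq\operatorname{sgn}\phi_j$,
\[
  \sigma^\top G^\top\phi=\sum_{l\neq j}|G_{lj}|\,\phi_l(\sigma_l-\sigma_j)\geq0 .
\]
Therefore $N'=\sigma^\top\phi'\geq-|\sin\theta|$ almost everywhere.
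The function $N$ is Lipschitz and $\pi$-periodic, so $\max N-\min N\leq2$.
Its mean is $\frac2\pi\|r\|_1$, and $N(0)=\|\re r\|_1$.
\end{proof}

\begin{theorem}[Reversible Margin]\label{thm:reversible}
Every reversible instance with $n$ states and $\chi\leq1+\dfrac{2\pi}{\sqrt{2\ln n}+2\pi}$ is safe.
\end{theorem}
\begin{proof}
Let $\ell$ be the probability vector proportional to $Y^{-1}e$.
Then $\hat L=L$ and $\diag(\ell)L$ is symmetric.
Since $\chi\leq2$, every entry of $\ell$ is at least $1/(2n)$.
Lemmas~\ref{lem:reversible} and~\ref{lem:phase} give
\[
  \|\re R_{\hat L}(i\omega)\|_\infty
  \leq2+\frac2\pi\Big(\frac14+\sqrt{1+\tfrac12\ln2}+\sqrt{\tfrac12\ln n}\Big)
  <3+\frac{\sqrt{2\ln n}}{\pi}.
\]
The hypothesis is equivalent to $\frac{\chi-1}{\chi+1}\leq(3+\sqrt{2\ln n}/\pi)^{-1}$, so Lemma~\ref{lem:gain} applies.
\end{proof}

For a million states, Theorem~\ref{thm:general} tolerates $\chi-1$ up to about $10^{-5}$, while Theorem~\ref{thm:reversible} tolerates $\chi-1$ up to $0.54$.

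Both theorems involve stationary distributions, which the agent rarely knows.
It does know $\Delta$.
But $\chi-1$ can be of order $n\Delta$, as it is for a slightly biased walk on a path, so Theorem~\ref{thm:general} by itself only covers $\Delta$ of order $n^{-2}$.
The next lemma recovers the missing factor of $n$.
The idea is that the sum of all pairwise distances between $n$ points does not change when the points are rotated.

\begin{lemma}\label{lem:flow}
Let $G$ be an $n\times n$ Laplacian with $e^\top G=0$, let $\omega>0$, and let $v\doteq(i\omega I+G)^{-1}e_k$.
Then
\[
  \sum_{j\neq l}|G_{jl}|\,|v_j-v_l|\leq n-1 .
\]
\end{lemma}
\begin{proof}
Set $\sigma_{ja}\doteq(v_j-v_a)/|v_j-v_a|$ if $v_j\neq v_a$, and $\sigma_{ja}\doteq0$ otherwise.
For each index $a$,
\begin{align*}
  \sum_j\ip{\sigma_{ja}}{(Gv)_j}
  &=\sum_{j\neq l}|G_{jl}|\big(|v_j-v_a|-\ip{\sigma_{ja}}{v_l-v_a}\big)\\
  &=\sum_{j\neq l}|G_{jl}|\big(|v_l-v_a|-\ip{\sigma_{ja}}{v_l-v_a}\big)
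  \geq\sum_{l\neq a}|G_{al}|\,|v_l-v_a| .
\end{align*}
The second equality holds because the rows and the columns of $G$ sum to zero.
For the inequality, we note that all terms are nonnegative and keep those with $j=a$.
Summing over $a$ and substituting $Gv=e_k-i\omega v$ gives
\[
  \sum_{a\neq l}|G_{al}|\,|v_l-v_a|\leq\sum_a\ip{\sigma_{ka}}{1}-\omega\sum_{j,a}\ip{\sigma_{ja}}{iv_j}.
\]
The first sum on the right is at most $n-1$.
Since $\sigma_{aj}=-\sigma_{ja}$, the second equals $\frac12\sum_{j,a}\ip{\sigma_{ja}}{i(v_j-v_a)}=0$.
\end{proof}

\begin{theorem}[Model-Free Margin]\label{thm:policy}
Every instance with $n$ states and $\Delta\leq\dfrac1{2n}$ is safe.
\end{theorem}
\begin{proof}
The Laplacian $G\doteq D_\mu(I-P_\mu)$ satisfies $e^\top G=0$.
Fix $\omega>0$ and a state $k$, and let $v$ be as in Lemma~\ref{lem:flow}.
We have $|P_\pi-P_\mu|\leq\Delta P_\mu$ entrywise, and
\[
  ((L-G)v)_j=d_\mu(j)\sum_{l\neq j}\big(P_\pi(j,l)-P_\mu(j,l)\big)(v_j-v_l).
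\]
So Lemma~\ref{lem:flow} gives $\|(L-G)v\|_1\leq(n-1)\Delta<\frac12$.

Let $x^\top\doteq e^\top R_L(i\omega)$.
Then $x^\top(i\omega I+L)=i\omega e^\top=e^\top(i\omega I+G)$.
Multiplying by $v$ on the right gives $x_k+x^\top(L-G)v=1$.
As $k$ is arbitrary, $\|x-e\|_\infty<\frac12(1+\|x-e\|_\infty)$, that is, $\|x-e\|_\infty<1$.
Hence $X(i\omega)=x^\top d_\mu$ has positive real part, and Lemma~\ref{lem:scalar}(ii) applies.
\end{proof}

\section{Counterexamples}

We now match the margins of Section~\ref{sec:margins}.
The proof of Lemma~\ref{lem:polygon} is nearly tight when the polygon is regular and $u$ is $+1$ on one half of it and $-1$ on the other.
This suggests a cycle on which the target policy moves slightly faster than the behavior policy for half of the way and slightly slower for the rest.

\begin{example}[Cycle]\label{ex:cycle}
For every sufficiently large $n$, there is an instance with $n$ states, two actions,
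\[
  \chi=1+\frac{\pi^2}{n}+\fO(n^{-2}),\qquad
  \Delta=\frac{\pi^2}{2n}+\fO(n^{-2}),
\]
such that $A_\eta$ is strictly unstable for every $\eta\geq n^{-2}$.
\end{example}
\begin{proof}
In state $j$, one action stays at $j$ and the other moves to $j+1$ modulo $n$.
The behavior policy moves with probability $b_j$, where $b_j\doteq\frac12$ for $j<n$ and $b_n\doteq1/(2n^2)$.
Let $m\doteq\lfloor n/2\rfloor$ and $\varepsilon\doteq c/(2n)$, with $c\in[\pi^2,\pi^2+1]$ to be chosen.
The target policy moves with probability $q_jb_j$, where $q_j\doteq1+\varepsilon$ for $j\leq m$ and $q_j\doteq1-\varepsilon$ for $j>m$.

Stationary probabilities on a cycle are inversely proportional to the probabilities of moving.
Thus $\chi=\frac{1+\varepsilon}{1-\varepsilon}$, $d_\mu(n)\geq1-1/n$, and $d_\mu(j)b_j=f\doteq1/(2(n^2+n-1))$ for all $j$.
Since $b_j\leq\frac12$, we also have $\Delta=\varepsilon$.
The nonzero entries of $L$ are $L_{jj}=fq_j$ and $L_{j,j+1}=-fq_j$.

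We look for a zero of $z/\eta+X(z)$ of the form
\[
  z=fw,\qquad w\doteq\frac{2\pi i}{n}+\frac{2(\xi-\pi^2)}{n^2},\qquad|\xi-c|\leq1 .
\]
All error terms below are uniform in $c$, in $\xi$, and in $\eta\geq n^{-2}$.
Define
\[
  U\doteq\Big(1+\frac{w}{1+\varepsilon}\Big)^{-m},\qquad
  V\doteq\Big(1+\frac{w}{1-\varepsilon}\Big)^{-(n-m)} .
\]
Each of $U$ and $V$ is $\exp(-\pi i+\fO(1/n))=-1+\fO(1/n)$.
Moreover, $\sum_jq_j^{-1}=n+\fO(1/n)$ and $\sum_jq_j^{-2}=n+\fO(1)$, so
\[
  \sum_j\ln\Big(1+\frac w{q_j}\Big)=nw-\frac{nw^2}{2}+\fO(n^{-2})=2\pi i+\frac{2\xi}{n}+\fO(n^{-2}).
\]
Hence $1-UV=2\xi/n+\fO(n^{-2})$.
In particular, $\det(zI+L)=f^n(1-UV)\prod_j(w+q_j)\neq0$ for large $n$.

Let $x^\top\doteq e^\top R_L(z)$ and $t_j\doteq q_jx_j$, with $t_0\doteq t_n$.
The equation $x^\top(zI+L)=ze^\top$ reads
\begin{equation}\label{eq:recursion}
  t_j-q_j=\frac{t_{j-1}-q_j}{1+w/q_j}.
\end{equation}
Iterating over the two halves of the cycle gives
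\[
  t_m-(1+\varepsilon)=U\big(t_n-(1+\varepsilon)\big),\qquad
  t_n-(1-\varepsilon)=V\big(t_m-(1-\varepsilon)\big).
\]
Eliminating $t_m$, we find
\[
  x_n=1+\frac{2\varepsilon}{1-\varepsilon}\cdot\frac{V(1-U)}{1-UV}=1-\frac c\xi+\fO(1/n).
\]
By~\eqref{eq:recursion} and $|w|=\fO(1/n)$, every $x_j$ is $\fO(1)$.
So $X(z)=x^\top d_\mu=x_n+\fO(1/n)$.
Also $|z/\eta|\leq|w|$.
There is therefore an absolute constant $C>0$ such that, for large $n$,
\[
  \left|\frac z\eta+X(z)-\frac{\xi-c}{\xi}\right|\leq\frac Cn .
\]

Now choose $c\doteq\pi^2+12C/n$.
On the circle $|\xi-c|=12C/n$ we have $|\xi|<12$, and hence $|(\xi-c)/\xi|>C/n$.
By Rouch\'e's theorem, $z/\eta+X(z)$ vanishes at some $\xi$ inside this circle.
There $\re\xi>\pi^2$, so $\re z>0$.
By Lemma~\ref{lem:scalar}(i), $A_\eta$ is strictly unstable.
\end{proof}

For a reversible chain, $L$ has real eigenvalues, so there is no resonance of this kind.
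We use a layered graph instead.
Its layers grow geometrically in one direction, which gives the walk a steady drift and therefore a nearly deterministic delay.
The weights are chosen so that the resolvent can be written down exactly and Lemma~\ref{lem:reversible} is asymptotically an equality.

\begin{example}[Reversible Layers]\label{ex:layers}
For every sufficiently large integer $p$, there is a reversible instance with $\fO(p^2\exp(p))$ states, two actions, and
\[
  \chi\leq1+\pi\sqrt{2/p}+\fO(1/p),
\]
such that $A_\eta$ is strictly unstable for all sufficiently large $\eta$.
\end{example}
\begin{proof}
\emph{Step 1: a weighted path.}
Let $m\doteq2p^2$, $\lambda\doteq\sqrt{1+1/p}$, and $\tau\doteq\sqrt{p+1}-\sqrt p$.
On the path $0,1,\dots,m$, define vertex weights and edge weights by
\[
  w_0\doteq\sqrt{p+1},\qquad w_j\doteq\tau\lambda^{-j}\ \ (1\leq j\leq m),\qquad
  c_j\doteq\frac{j+p+1}{\lambda^j(\lambda\sqrt{j+1}-\sqrt j)}\ \ (0\leq j<m).
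\]
Then $\sum_jw_j\leq\sqrt{p+1}+\sqrt p=1/\tau$ and $\min_jw_j=w_m\geq\tau\exp(-p)$.
Let $S$ be the symmetric tridiagonal Laplacian with $S_{j,j+1}=-c_j$, and set $W\doteq\diag(w)$ and $\bar G\doteq W^{-1}S$.

Define complex numbers of modulus one by $\zeta_0\doteq1$ and
\[
  \zeta_{j+1}\doteq\zeta_j\,\frac{\sqrt j+i\sqrt{p+1}}{\sqrt{j+1}+i\sqrt p}.
\]
Put $g_j\doteq\lambda^j\zeta_j$, $f_{-1}\doteq0$, and
\[
  f_j\doteq\zeta_j\big(\sqrt j+i\sqrt{p+1}\big)=\zeta_{j+1}\big(\sqrt{j+1}+i\sqrt p\big)\qquad(j\geq0).
\]
The two expressions for $f_j$ give $f_j-f_{j-1}=iw_jg_j$ for $0\leq j\leq m$.
Together with $\lambda\sqrt p=\sqrt{p+1}$, they also give, for $0\leq j<m$,
\[
  g_{j+1}-g_j=\lambda^jf_j\,\frac{\lambda(\sqrt{j+1}-i\sqrt p)-(\sqrt j-i\sqrt{p+1})}{j+p+1}=\frac{f_j}{c_j}.
\]
These two identities imply $(iW+S)g=f_me_m$.
By symmetry of $S$, the row $r^\top$ of $R_{\bar G}(i)=i(iW+S)^{-1}W$ with index $m$ has entries $r_j=iw_jg_j/f_m$.
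Thus
\[
  \|r\|_1=\frac{\sqrt{p+1}+m\tau}{\sqrt{m+p+1}}=\sqrt{p/2}+\fO(1).
\]
By Lemma~\ref{lem:phase}, $B\doteq\|\re r\|_1=\sqrt{2p}/\pi+\fO(1)$.
Take $p$ so large that $B>7$, and let $\varepsilon\doteq1/(B-6)$.

\emph{Step 2: replacing vertices by layers.}
Let $\Gamma\doteq B^2/w_m$, and choose $\sigma_j\in\{-1,1\}$ with $\sigma_j\re r_j=|\re r_j|$.
As $\bar u_j$ runs from $\sigma_j(1-1/B)$ to $\sigma_j$, the positive number
\[
  n_j\doteq\Gamma w_j(1+\varepsilon\bar u_j)
\]
sweeps an interval of length at least $B\varepsilon>1$.
Fix $\bar u_j$ in this range so that $n_j$ is an integer.
Then $\re(r^\top\bar u)\geq B-1$ and
\[
  \sum_jn_j\leq2\Gamma/\tau\leq2B^2\tau^{-2}\exp(p)=\fO(p^2\exp(p)).
\]
Replace vertex $j$ by a layer of $n_j$ states.
For $s$ in layer $j$ and $s'$ in a different layer $l$, set $G_{ss}\doteq\bar G_{jj}$ and $G_{ss'}\doteq\bar G_{jl}/n_l$.
All other entries are zero.
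Then $G$ is an irreducible Laplacian, and it acts as $\bar G$ on vectors that are constant on layers.
Let $u(s)\doteq\bar u_j$ on layer $j$, and let $\tilde y\doteq e+\varepsilon u$.
Since $G_{ss'}/\tilde y(s)=\Gamma S_{jl}/(n_jn_l)$, the matrix $\diag(\tilde y)^{-1}G$ is symmetric.

\emph{Step 3: choosing the stationary distribution.}
Apply Lemma~\ref{lem:polygon} to $G$, $\omega=1$, and $u$.
The states of layer $m$ show that $h(0)\geq B-1$, so $\min h\geq B-5>1/\varepsilon$.
The convex hull of the entries of $R_G(i)\tilde y=e+\varepsilon R_G(i)u$ has support function $\cos\theta+\varepsilon h(\theta)>0$.
It thus contains $0$ in its interior.
By continuity, the same holds for $R_G(z_0)\tilde y$ at some $z_0$ near $i$ with $\re z_0>0$.
An interior point of the convex hull of finitely many points is a convex combination of them with strictly positive weights.
So there is a positive probability vector $d$ with
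\begin{equation}\label{eq:zero}
  d^\top R_G(z_0)\,\tilde y=0 .
\end{equation}

\emph{Step 4: the MDP.}
Here we use the construction of \citet{antrobius2026divergence}.
Let $d_\mu$ be the probability vector proportional to $\diag(\tilde y)d$.
For small $\kappa>0$, the matrix $P_\pi\doteq I-\kappa D_\mu^{-1}G$ is stochastic, irreducible, and aperiodic.
By Step~2, $\diag(d)P_\pi$ is symmetric, so $P_\pi$ is reversible and $d_\pi=d$.
Let $\beta\doteq\min_sd_\mu(s)$, and give the two actions the transition matrices $P_\pi$ and $(ed_\mu^\top-\beta P_\pi)/(1-\beta)$.
The target policy always takes the first action, and the behavior policy takes it with probability $\beta$.
Then $P_\mu=ed_\mu^\top$ has stationary distribution $d_\mu$.

In this instance $\hat L=L=\kappa G$ and $y$ is a positive multiple of $\tilde y$.
Equations~\eqref{eq:reversal} and~\eqref{eq:zero} give $X(\kappa z_0)=0$, so Lemma~\ref{lem:scalar}(iii) applies.
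Finally,
\[
  \chi\leq\frac{1+\varepsilon}{1-\varepsilon}=1+\frac2{B-7}=1+\pi\sqrt{2/p}+\fO(1/p).\qedhere
\]
\end{proof}

We can now state the thresholds.
Let $\chi_n$ and $\Delta_n$ be the infima of $\chi$ and of $\Delta$ over all unsafe instances with at most $n$ states.
Let $\chi_n^{\rm rev}$ be the infimum of $\chi$ over those that are reversible.

\begin{theorem}[Off-Policy Thresholds]\label{thm:thresholds}
As $n\to\infty$,
\begin{gather*}
  \chi_n=1+\frac{\pi^2}{n}+\fO(n^{-2}),\qquad
  \chi_n^{\rm rev}=1+\pi\sqrt{\frac2{\ln n}}+\fO\Big(\frac1{\ln n}\Big),\\
  \frac1{2n}\leq\Delta_n\leq\frac{\pi^2}{2n}+\fO(n^{-2}).
\end{gather*}
For any $\eta_0>0$, the same estimates hold if the infima are restricted to instances in which $A_\eta$ is strictly unstable for every $\eta\geq\eta_0$.
\end{theorem}
\begin{proof}
The lower bounds follow from Theorems~\ref{thm:general}, \ref{thm:reversible}, and~\ref{thm:policy}, whose margins decrease with $n$.
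The upper bounds follow from Example~\ref{ex:cycle} and from Example~\ref{ex:layers} with $p=\lfloor\ln n-3\ln\ln n\rfloor$.
Indeed, the latter has $\fO(n/\ln n)$ states, and $p^{-1/2}=(\ln n)^{-1/2}+o(1/\ln n)$.

Each example is strictly unstable for all $\eta$ above some $\eta_1$.
Modify its MDP so that every action has its original effect with probability $\kappa\in(0,1)$ and otherwise leaves the state unchanged.
This preserves $d_\mu$, $d_\pi$, $\chi$, $\Delta$, and reversibility, and it replaces $A_\eta$ by $\kappa A_{\eta/\kappa}$.
Taking $\kappa<\eta_0/\eta_1$ proves the last claim.
\end{proof}

\section{Related Work}

This work builds most directly on \citet{antrobius2026divergence}, from whom we take the scalar crossing criterion and the way of realizing a given Laplacian in an MDP.
The results differ in two respects.
First, they fix the instance and describe the stable values of $\eta$, whereas we ask for the least mismatch at which any value of $\eta$ is unstable.
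Their family with $m+2$ states has $\chi=m\geq23$, and ours have $\chi\to1$ at the optimal rates.
Second, stability returns at large $\eta$ in their family, and it never returns in ours.

\citet{blaser2026almost} obtain convergence for all $\eta$ in two cases: on-policy sampling, and a doubly stochastic $P_\pi$.
Both are equality constraints.
Their remaining conditions require $\eta$ to be small.
Each theorem of Section~\ref{sec:margins} extends their one-step on-policy result, the second within the reversible class.
Their proofs use the theory of rank-one perturbations of singular $M$-matrices due to \citet{bierkens2014singular}.
In that general setting, instability for all large perturbations was found by \citet{anehila2022note}, also with a cyclic matrix.
Their perturbation vectors are free to be chosen, and they do not quantify the distance to the stable case.

In discounted TD with linear function approximation, the tolerable mismatch is usually tied to the discount factor.
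For example, \citet{overmars2025convergence} give an explicit condition of this kind for reversible chains.
Our setting is tabular and undiscounted, and the margin is governed by the number of states.
\citet{sakha2026stability} study a related rank-one term in relative TD with linear features, for on-policy data.

The polygon method of \citet{dmitriev1946characteristic} confines the eigenvalues of an $n\times n$ Laplacian to the sector $|\arg z|\leq\pi/2-\pi/n$.
This explains the order $n$ in Lemma~\ref{lem:polygon}, but eigenvalue locations alone do not bound the resolvent of a nonnormal matrix.
Two-point inequalities of the kind used in Lemma~\ref{lem:reversible} go back to work on the analyticity of symmetric Markov semigroups in $L^p$ \citep{bakry1989interpolation,liskevich1995analyticity}.
Taking $p$ of order $\ln n$ in those results already gives the order $\sqrt{\ln n}$, with a larger constant.
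The map $\Phi$ is what yields the optimal constant.

\section{Conclusion}

This work determines how far the on-policy guarantee of differential TD with a global clock extends.
The worst-case margin in the stationary distributions is asymptotically $\pi^2/n$ for general target chains and $\pi\sqrt{2/\ln n}$ for reversible ones.
Keeping all importance sampling ratios within $1/(2n)$ of one is enough for convergence in every MDP satisfying our standing assumptions, for every $\eta$.

These are worst-case statements about long-run behavior, and we report no experiments.
Near the threshold the instability is weak: the eigenvalue found in Example~\ref{ex:cycle} has real part $\fO(n^{-5})$.
Two questions remain open.
One is the constant in $\Delta_n$, which we have determined only up to a factor $\pi^2$.
The other is whether $\chi_n$ has a closed form for each $n$.

\appendix

\section{From the matrix to the iterates}\label{app:iterates}

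Assume that the learning rates are deterministic, positive, and nonincreasing, with
\[
  \sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty,\qquad\alpha_t-\alpha_{t+1}=\fO(\alpha_t^2).
\]

\paragraph{Convergence.}
If $A_\eta$ is positive stable, then $v_t$ converges almost surely to the differential value function of the target policy, up to an additive constant.
This is proved by \citet{blaser2026almost} using Corollary~8 of \citet{liu2025ode}; see also Appendix~C of \citet{antrobius2026divergence}.

\paragraph{Divergence.}
The converse combines the usual averaging of Markovian noise with an indefinite Lyapunov function.
We include it so that the counterexamples apply to the algorithm itself, and we claim no novelty for the argument.

\begin{lemma}
Suppose that $A_\eta$ is strictly unstable, all rewards are zero, $\hat J_0=\eta e^\top v_0$, and $\alpha_0(1+\eta)(1+\Delta)<1$.
Then for Lebesgue almost every $v_0$, the iterates of~\eqref{eq:td} satisfy $\sup_t\|v_t\|_2=\infty$ almost surely.
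\end{lemma}
\begin{proof}
The identity $\hat J_t=\eta e^\top v_t$ is preserved by~\eqref{eq:td}.
Hence
\[
  v_{t+1}=(I-\alpha_tB_t)v_t,\qquad B_t\doteq\rho_te_{S_t}(e_{S_t}-e_{S_{t+1}}+\eta e)^\top .
\]
Each factor is invertible, because its determinant is at least $1-\alpha_t\rho_t(1+\eta)>0$.
The matrix $B_t$ is a function of the finite irreducible chain $(S_t,A_t,S_{t+1})$ and has stationary mean $A_\eta$.
By Poisson's equation for this chain, $B_t-A_\eta$ is a bounded martingale difference plus the increment of a bounded sequence.
Martingale convergence and summation by parts then show that, almost surely, $E_t\doteq\sum_{k\geq t}\alpha_k(B_k-A_\eta)$ exists and tends to $0$.

Fix such a trajectory and put $w_t\doteq(I-E_t)v_t$.
We have
\[
  (I-E_{t+1})(I-\alpha_tB_t)=I-E_t-\alpha_tA_\eta+\alpha_tE_{t+1}B_t .
\]
So for large $t$, $w_{t+1}=(I-\alpha_tA_\eta+o(\alpha_t))w_t$, with an error term that does not depend on $v_0$.

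Choose $\gamma>0$ such that $M\doteq-A_\eta-\gamma I$ has an eigenvalue with positive real part and none on the imaginary axis.
Solving a Lyapunov equation on each of the stable and unstable subspaces of $M$ gives a real symmetric matrix $H$ that has a positive eigenvalue and makes $M^\top H+HM$ positive definite.
There is therefore a time $T$, independent of $v_0$, such that $I-E_T$ is invertible and
\[
  w_{t+1}^\top Hw_{t+1}\geq(1+2\gamma\alpha_t)\,w_t^\top Hw_t\qquad\text{for all }t\geq T .
\]
The linear map $v_0\mapsto w_T$ is invertible, so some $v_0$ gives $w_T^\top Hw_T>0$.
Its orbit is unbounded because $\sum_t\alpha_t=\infty$.
On almost every trajectory, the initial vectors with bounded orbits thus form a proper subspace of $\R^n$.
Fubini's theorem completes the proof.
\end{proof}

\end{document}
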